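\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\nx}{{\bigcirc}}
\newcommand{\di}{\Diamond}
\newcommand{\bx}{\Box}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\R}{\mathbin{\mathcal R}}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\lang}{\mathcal L}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}[2]{\langle #1\rangle_{#2}}

\title{A strict alternation hierarchy for\\ intuitionistic temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the tenses of intuitionistic linear temporal logic must be nested, in the language with $\nx$ (`next'), $\U$ (`until') and $\R$ (`release'). For every finite sequence of the tenses $\di$ (`eventually') and $\bx$ (`henceforth'), we construct a one-variable formula that nests them in this order. Every equivalent formula has a branch on which the same sequence occurs, counting $\U$ as $\di$ and $\R$ as $\bx$, even if equivalence is required only over finite linear persistent models. Hence the alternation hierarchy of $\U$ and $\R$ is strict. For formulas without $\U$ and $\R$, we obtain the same lower bound over finite expanding models of depth two. For the full language, unbounded depth is necessary: with free use of $\U$, at most $2d$ nested occurrences of $\bx$ are needed over models of depth $d$, and the exact bound over linear persistent ones is $d-1$.
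\end{abstract}

\section{Introduction}

In classical $\sf LTL$, negation turns $\di$ into $\bx$ and $\U$ into $\R$. Little alternation between the two kinds of tense is needed even if negation may be applied only to variables. By the normalization theorem of Chang, Manna and Pnueli \cite{CMP} (see \cite{ERS} for a direct proof), one alternation on each branch of the syntax tree is enough.

These dualities fail intuitionistically. Balbiani, Boudou, Di\'eguez and Fern\'andez-Duque \cite{Bisim} proved that $\bx$ is not definable from $\nx$ and $\U$ over finite here-and-there models, and that $\di$ is not definable from $\nx$ and $\bx$ over finite expanding models. They also found that $\di$ \emph{is} definable from $\nx$ and $\bx$ over here-and-there models. So both kinds of tense are needed in general, although implication can sometimes trade one for the other in unexpected ways. Their lower bounds concern a single occurrence of a tense. They leave open whether a fixed number of alternations suffices for all formulas.

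The following work is closest to ours.

\begin{itemize}\itemsep0pt
\item The semantics based on expanding and persistent models is that of Boudou, Di\'eguez and Fern\'andez-Duque \cite{BDF}. The journal article \cite{ITL} continues \cite{Bisim} and treats the mutual undefinability of $\U$ and $\R$, which is the first level of the hierarchy studied here.
\item Aguilera, Di\'eguez, Fern\'andez-Duque and McLean \cite{GTL} developed G\"odel temporal logic, whose models are linearly ordered. We use their two views of such models, by worlds and by truth values.
\item Etessami and Wilke \cite{EW} proved that the nesting depth of $\U$ gives a strict hierarchy in classical $\sf LTL$. This forces many nested tenses, but no argument on classical models can force them to be of a particular kind.
\end{itemize}

In this paper we show that \emph{every} order of nesting is indispensable, already over finite linear persistent models and with one variable (Theorem \ref{main}). It follows that the alternation hierarchy is strict, although implication and $\nx$ are allowed without restriction at each level. The models of depth two used in \cite{Bisim} for $\di$ can be adapted to give the same lower bound against formulas without $\U$ and $\R$ (Theorem \ref{two}). The two theorems have no common strengthening, since in bounded depth $\U$ replaces all but a bounded number of nested boxes. We determine this number up to a constant factor, and exactly for linear persistent models (Theorems \ref{exact} and \ref{general}).

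The idea of the main proof is to build a model in which a tense either looks only finitely far ahead or computes a constant truth value. The truth values are arranged in layers. A distinguished value in layer $j+1$ can be computed only after one in layer $j$, and only by a tense of a prescribed kind.

\section{Syntax and semantics}

The language $\lang$ is built from variables and $\bot$ using $\wedge,\vee,\to,\nx,\di,\bx,\U,\R$, with the usual abbreviations $\neg,\top,\leftrightarrow$. We write $\lang_{\di\bx}$ for its fragment without $\U,\R$, and $\lang_\nx$ for its fragment without $\di,\bx,\U,\R$. The length $|\varphi|$ is the number of connectives in $\varphi$ other than $\bot$.

\subsection{Expanding models}

An \emph{(expanding) model} consists of a poset $(W,\peq)$, a monotone function $S\colon W\to W$, and an upward closed set of worlds for each variable. The clauses for $\bot,\wedge,\vee$ are the usual ones, and
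\begin{itemize}\itemsep0pt
\item $w\models\theta\to\psi$ iff every $v\seq w$ satisfying $\theta$ satisfies $\psi$;
\item $w\models\nx\psi$ iff $S(w)\models\psi$;
\item $w\models\theta\U\psi$ iff for some $i\geq0$, $S^i(w)\models\psi$ and $S^l(w)\models\theta$ for all $l<i$;
\item $w\not\models\theta\R\psi$ iff for some $i\geq0$, $S^i(w)\not\models\psi$ and $S^l(w)\not\models\theta$ for all $l<i$.
\end{itemize}
In the last two clauses we call $i$ a \emph{witness}. Allowing only witnesses $i\leq m$ gives formulas $\theta\U^m\psi$ and $\theta\R^m\psi$, which are built from $\theta,\psi$ using $\wedge,\vee,\nx$. We interpret $\di\psi$ as $\top\U\psi$ and $\bx\psi$ as $\bot\R\psi$. Truth is preserved upwards along $\peq$. Two formulas are \emph{equivalent} over a class if they hold at the same worlds of its models. For example, over all models,
\begin{equation}\label{release}
\theta\R\psi\equiv(\psi\U(\theta\wedge\psi))\vee\bx\psi.
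\end{equation}

A model is \emph{persistent} if every $v\seq S(w)$ equals $S(u)$ for some $u\seq w$. It is \emph{linear} if the worlds above any given world form a chain. It has \emph{depth at most $d$} if no chain has more than $d$ worlds. The here-and-there models of \cite{Bisim} are linear, persistent and of depth two.

\subsection{Chain models}

Let $D$ be a linear order with endpoints $\zero<\one$. Let $T$ be $\mathbb N$ or a finite cycle, and assign a value $p(t)\in D$ to each variable $p$ and time $t\in T$. The associated \emph{chain model} has worlds $T\times(D\setminus\{\zero\})$, with
\[
(t,c)\peq(t',c')\text{ iff }t=t'\text{ and }c'\leq c,\qquad S(t,c)=(t+1,c),
\]
and $(t,c)\models p$ iff $c\leq p(t)$. It is linear and persistent.

We say that $\varphi$ \emph{has value} $v$ at $t$, and write $\varphi(t)=v$, if $(t,c)\models\varphi$ holds exactly for $c\leq v$. On values, $\wedge$ and $\vee$ are minimum and maximum, $\nx$ is the shift, and $a\to b$ is $\one$ if $a\leq b$ and $b$ otherwise. In particular:
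\begin{itemize}
\item[(P)] A propositional combination has value $\zero$, $\one$, or the value of one of its arguments. It commutes with strictly increasing maps fixing $\zero$ and $\one$.
\end{itemize}
If $D$ is finite, $\U$ and $\R$ are computed by minima and maxima. Then $\varphi(t)$ always exists, and is $\zero$, $\one$, or a value of a variable of $\varphi$ at $t$ or later.

\begin{lemma}\label{unfold}
Formulas that are equivalent over chain models with $T=\mathbb N$ and $|D|\leq d+1$ are equivalent over linear persistent models of depth at most $d$.
\end{lemma}

\begin{proof}
Let $w$ be a world of such a model and $A$ the chain of worlds above it. Pull the valuation back along the map $(t,v)\mapsto S^t(v)$ to make $\mathbb N\times A$ a chain model. This map commutes with $S$. By persistence it sends the worlds above $(t,v)$ onto the worlds above $S^t(v)$. By induction on formulas, it preserves and reflects truth.
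\end{proof}

\subsection{Nesting patterns}

The connectives $\di$ and $\U$ have \emph{kind} $\di$, and $\bx$ and $\R$ have \emph{kind} $\bx$. The other connectives have no kind.

\begin{definition}
A \emph{pattern} is a word $\sigma=\sigma_1\cdots\sigma_k$ over $\{\di,\bx\}$. A formula \emph{contains} $\sigma$ if it has subformulas $\psi_1,\dots,\psi_k$, each a proper subformula of the next, such that the main connective of $\psi_j$ has kind $\sigma_j$. It has \emph{shape} $\sigma$ if, in addition, it has only $k$ occurrences of $\di,\bx,\U,\R$ altogether.
\end{definition}

Patterns are thus read from the inside out. Given $\sigma$, let $r(\varphi)$ be the largest $j\leq k$ such that $\varphi$ contains $\sigma_1\cdots\sigma_j$. If $\psi$ is a proper subformula of $\varphi$ and $r(\psi)=j$, then $r(\varphi)\geq j$. If moreover $j<k$ and the main connective of $\varphi$ has kind $\sigma_{j+1}$, then $r(\varphi)\geq j+1$.

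The \emph{alternation hierarchy} starts with $\Sigma_0=\Pi_0=\lang_\nx$. The class $\Sigma_{n+1}$ is the closure of $\Pi_n$ under $\wedge,\vee,\to,\nx,\di,\U$, and $\Pi_{n+1}$ is the closure of $\Sigma_n$ under $\wedge,\vee,\to,\nx,\bx,\R$. By induction on $n\geq1$, no $\Sigma_n$-formula contains the alternating pattern of length $n$ ending in $\bx$, and no $\Pi_n$-formula contains the one ending in $\di$.

\section{A model and a formula for each pattern}

Fix a pattern $\sigma$ of length $k\geq1$. Let $N$ be a formal symbol and let $X$ be the linear order
\[
-N<-N+1<\cdots\quad\cdots<-1<0<1<\cdots\quad\cdots<N-1<N,
\]
of type $\omega+\mathbb Z+\omega^*$, with its order-reversing involution $x\mapsto-x$. The two infinite ends will ensure that suprema and infima are attained, which lets us pass to finite models later.

Let $D$ be $\{1,\dots,k\}\times X$, ordered lexicographically, with new endpoints $\zero,\one$ added. Its $j$-th \emph{layer} is $\{j\}\times X$. Put
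\[
\val xj=\begin{cases}(j,x)&\text{if }\sigma_j=\di,\\(j,-x)&\text{if }\sigma_j=\bx.\end{cases}
\]
We call $x$ the \emph{coordinate} of $\val xj$, and say that $\val xj$ is \emph{central} if $x\in\mathbb Z$. A \emph{block} is a word over $D$ of the form
\[
\zero\ \val{x_1}1\ \val{y_1}1\ \cdots\ \val{x_k}k\ \val{y_k}k
\]
such that, with the convention $y_0=0$,
\begin{equation}\label{block}
x_j\leq-y_{j-1}\qquad(1\leq j\leq k).
\end{equation}
There are countably many blocks. Choose an infinite concatenation $g(0)g(1)\cdots$ of blocks in which every finite concatenation of blocks occurs infinitely often. Let $\mathcal G_\sigma$ be the chain model with $T=\mathbb N$ and $p(t)=g(t)$, where all other variables have value $\zero$.

Write $P_j=\nx^{2j-1}p$ and $Q_j=\nx^{2j}p$. Starting from $\tau_0=\top$, define
\[
\begin{array}{lll}
\alpha_j=\di(\neg p\wedge\tau_{j-1}\wedge P_j),&\tau_j=\alpha_j\to Q_j,&\text{if }\sigma_j=\di;\\[3pt]
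\alpha_j=\bx\big(\neg p\to((\tau_{j-1}\to Q_{j-1})\vee P_j)\big),&\tau_j=Q_j\to\alpha_j,&\text{if }\sigma_j=\bx.
\end{array}
\]
The formula $\alpha_\sigma=\alpha_k$ has shape $\sigma$.

\begin{lemma}\label{alpha}
In $\mathcal G_\sigma$, each $\alpha_j$ has the constant value $\val0j$.
\end{lemma}

\begin{proof}
We use induction on $j$. The formula $\neg p$ has value $\one$ at the start of a block and $\zero$ elsewhere. At the start of a block, $P_j$ has value $\val{x_j}j$ and the value of $Q_{j-1}$ lies below layer $j$. There, $\tau_{j-1}$ has value $\one$ if $y_{j-1}\geq0$, and at most the value of $Q_{j-1}$ otherwise. This is trivial for $j=1$ and follows from the induction hypothesis for $j>1$.

Consequently, the argument of the outer tense of $\alpha_j$ has value $\val{x_j}j$ at the start of each block with $y_{j-1}\geq0$. At all other times its value is below layer $j$ if $\sigma_j=\di$, and is $\one$ if $\sigma_j=\bx$. The blocks with $y_{j-1}\geq0$ have $x_j\leq0$ by \eqref{block}, and infinitely many of them have $x_j=0$. Among the $\val xj$ with $x\leq0$, the element $\val0j$ is the greatest if $\sigma_j=\di$ and the least if $\sigma_j=\bx$.
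\end{proof}

\section{Supports for $\U$ and $\R$}

Throughout this section we work in $\mathcal G_\sigma$. In place of the bounded bisimulations of \cite{Bisim}, we use invariance under order-preserving changes of truth values. The notion of a finite support is borrowed from automata over infinite alphabets \cite{BKL}.

\begin{definition}\label{support}
Let $C\subseteq D$ be finite, with $\zero,\one\in C$. We say that $C$ \emph{supports} $\varphi$ if $\varphi$ has a value at every time, and for each $t$ there is $\ell$ such that, for $A=C\cup\{g(t),\dots,g(t+\ell)\}$:
\smallskip

\noindent{\sc Range.} $\varphi(t)\in A$.
\smallskip

\noindent{\sc Invariance.} If $h\colon A\to D$ is strictly increasing and fixes $C$ pointwise, and $s$ satisfies $g(s+i)=h(g(t+i))$ for all $i\leq\ell$, then $\varphi(s)=h(\varphi(t))$.
\end{definition}

Both conditions survive enlarging $C$ or $\ell$. Taking $h$ to be the identity, we see that a supported formula takes each of its values infinitely often. Covering $g(t)\cdots g(t+\ell)$ by whole blocks and using the choice of $g$, we also obtain:
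\begin{itemize}
\item[(T)] Suppose that $C$ supports $\varphi$ and $v$ is a value of $\varphi$. There is a finite sequence $u$ of blocks such that $v$ is in $C$ or occurs in $u$, with the following property. If $h$ is strictly increasing on $C$ together with the letters of $u$, fixes $C$ pointwise, and maps the blocks of $u$ to blocks, then $h(v)$ is a value of $\varphi$.
\end{itemize}

\begin{lemma}\label{extrema}
A supported formula has a least and a greatest value.
\end{lemma}

\begin{proof}
Let $C$ support $\varphi$. Choose $n\in\mathbb N$ such that all coordinates of elements of $C$ lie in the finite set $E=\{x\in X: |x|\leq n\text{ or }|x|\geq N-n\}$. Then $X\setminus E=Y\cup-Y$, where $Y$ consists of
\[
Y_0=\{n+1,n+2,\dots\}\quad\text{followed by}\quad Y_1=\{\dots,N-n-2,N-n-1\}.
\]
So $D$ is the union of a finite set and the $2k$ intervals $\val Yj$ and $\val{-Y}j$, each of type $\omega+\omega^*$. A subset of such an interval that meets both halves has a least and a greatest element. It therefore suffices to show that if $\varphi$ has a value $v$ in one of these intervals, then it has values in both halves.

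Take $u$ as in (T), and let $F$ be the finite set of $x\in Y$ such that $x$ or $-x$ is a coordinate occurring in $u$. For either $e\in\{0,1\}$, choose a strictly increasing $f\colon F\to Y_e$. Extend it by $f(-x)=-f(x)$ and by the identity on $E$. The extension is strictly increasing and commutes with negation, so it preserves \eqref{block}. Thus (T) applies to $h(\val xi)=\val{f(x)}i$. The two choices of $e$ put $h(v)$ in the two halves.
\end{proof}

\begin{lemma}\label{move}
Suppose that $C$ supports $\varphi$ and has no central element in a layer above $j$, where $j\geq0$. Let $\val xi$ be a central value of $\varphi$ with $i>j$. Then $\val{x-1}i$ is a value of $\varphi$. If $i>j+1$, then so is $\val{x+1}i$.
\end{lemma}

\begin{proof}
Let $\delta_0,\dots,\delta_k$ be integers with $\delta_m=0$ for $m\leq j$ and $\delta_{m-1}+\delta_m\leq0$ for $1\leq m\leq k$. Let $h$ add $\delta_m$ to the coordinate of every central element of layer $m$, and fix all other elements. This is an automorphism of $D$ fixing $C$ pointwise.

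It also preserves each inequality $x_m\leq-y_{m-1}$. If both sides are integers, this follows from $\delta_{m-1}+\delta_m\leq0$. Otherwise, moving integers within $\mathbb Z$ does not affect the comparison. Hence (T) applies.

For the first claim take $\delta_i=-1$ and all other $\delta_m=0$. For the second take $\delta_i=1$ and $\delta_m=-1$ for all other $m>j$. This is allowed because $i-1>j$.
\end{proof}

We can now show that central values become available only in the order prescribed by $\sigma$.

\begin{lemma}\label{key}
Every $\varphi\in\lang$ is supported by a set with no central element in a layer above $r(\varphi)$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Variables and $\bot$ are supported by $\{\zero,\one\}$. The formulas supported by a given set are closed under $\wedge,\vee,\to$ by (P), and under $\nx$ by increasing $\ell$. We treat $\di$ and $\bx$ as instances of $\U$ and $\R$.

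So let $\varphi$ be $\theta\U\psi$ or $\theta\R\psi$, and put $j=\max(r(\theta),r(\psi))$. By the induction hypothesis, $\theta$ and $\psi$ have a common support $C$ with no central element in a layer above $j$. Their extreme values exist by Lemma \ref{extrema} and are taken infinitely often.
\smallskip

\noindent{\sc Case $\varphi=\theta\U\psi$ and $\max\psi\leq\min\theta$.} Then $\varphi$ has the constant value $b=\max\psi$, so $C\cup\{b\}$ supports it. Suppose that $b=\val xi$ is central and $i>j$. By Lemma \ref{move}, $\val{x-1}i$ is a value of $\psi$. It must be smaller than $b$, so $\sigma_i=\di$. Then $\val{x+1}i>b$ is not a value of $\psi$, so the same lemma gives $i=j+1$. Thus $\sigma_{j+1}=\di$ and $r(\varphi)\geq j+1=i$, as required.
\smallskip

\noindent{\sc Case $\varphi=\theta\U\psi$ and $\min\theta<\max\psi$.} We show that $C$ supports $\varphi$. Given $t$, choose $m$ such that
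\begin{equation}\label{window}
\min_{i\leq m}\theta(s+i)<\max_{i\leq m}\psi(s+i)
\end{equation}
holds for $s=t$. At any time $s$ satisfying \eqref{window}, $\varphi$ agrees with $\theta\U^m\psi$. Indeed, a witness greater than $m$ at $(s,c)$ gives $c\leq\theta(s+i)$ for all $i\leq m$. By \eqref{window}, $c\leq\psi(s+i)$ for some $i\leq m$, and this $i$ is also a witness.

Choose $\ell$ as in Definition \ref{support} at time $t$, simultaneously for $\theta\U^m\psi$ and for all $\nx^i\theta,\nx^i\psi$ with $i\leq m$. {\sc Range} holds for $\varphi$. If $h$ and $s$ are as in {\sc Invariance}, then $h$ carries \eqref{window} from $t$ to $s$, and so
\[
\varphi(s)=(\theta\U^m\psi)(s)=h\big((\theta\U^m\psi)(t)\big)=h(\varphi(t)).
\]

\noindent{\sc Case $\varphi=\theta\R\psi$ and $\max\theta\leq\min\psi$.} Then $\varphi$ has the constant value $a=\min\psi$, so $C\cup\{a\}$ supports it. Suppose that $a=\val xi$ is central and $i>j$. Now the value $\val{x-1}i$ must be greater than $a$, so $\sigma_i=\bx$. Then $\val{x+1}i<a$ is not a value of $\psi$, so $i=j+1$. Again $r(\varphi)\geq i$.
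\smallskip

\noindent{\sc Case $\varphi=\theta\R\psi$ and $\min\psi<\max\theta$.} Use \eqref{window} with $\theta$ and $\psi$ interchanged. A witness greater than $m$ to the failure of $\varphi$ at $(s,c)$ gives $c>\theta(s+i)$ for all $i\leq m$, and hence $c>\psi(s+i)$ for some $i\leq m$. So $\varphi$ agrees with $\theta\R^m\psi$ at such times $s$. As in the second case, $C$ supports $\varphi$.
\end{proof}

\section{Undefinability of nesting patterns}

\begin{theorem}\label{main}
Let $\sigma$ be a non-empty pattern. Every $\lang$-formula equivalent to $\alpha_\sigma$ over the class of finite linear persistent models contains $\sigma$.
\end{theorem}

\begin{proof}
Suppose that $r(\varphi)<k$. By Lemmas \ref{key} and \ref{move}, if $\varphi$ takes the value $\val0k$ in $\mathcal G_\sigma$, then it also takes the value $\val{-1}k$. By Lemma \ref{alpha}, there is therefore $t_0$ with $\varphi(t_0)\neq\alpha_\sigma(t_0)$.

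We obtain a finite model by closing a loop, as is done classically \cite{SC}. Let $\Gamma$ be the set of subformulas of $\varphi$ and $\alpha_\sigma$, with $\di,\bx$ written using $\U,\R$. All are supported, so their values at $t_0$ are determined by a finite factor of $g$, and this factor recurs. Choose $t_1>t_0$ such that every $\chi\in\Gamma$ satisfies $\chi(t_1)=\chi(t_0)$ and takes both its extreme values in $T=[t_0,t_1)$. Make $T$ a cycle. Restrict $D$ to the finite set $D'$ consisting of $\zero$, $\one$ and the values of members of $\Gamma$ on $T$.

We claim that each $\chi\in\Gamma$ keeps its values in this finite chain model. The propositional cases follow from (P), and the case of $\nx$ from the choice of $t_1$. For the others, fix $c\in D'\setminus\{\zero\}$, and call a formula \emph{marked} at $t$ if it holds at $(t,c)$ in $\mathcal G_\sigma$.

Let $\chi=\theta\U\psi$. Everywhere on the cycle, $\chi$ is marked iff either $\psi$ is marked, or $\theta$ is marked and $\chi$ is marked at the next time. If $\chi$ is true at $(t,c)$ in the finite model, induction on the witness shows that it is marked. Conversely, if $\chi$ is marked at $t$, then $c\leq\max\psi$, so $\psi$ is marked somewhere on the cycle. Unfolding the equivalence up to the first such time produces a witness.

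For $\chi=\theta\R\psi$, apply the same argument with `unmarked' and `false' in place of `marked' and `true'. Here an unmarked $\chi$ gives $c>\min\psi$. This proves the claim, so $\varphi$ and $\alpha_\sigma$ differ in the finite model.
\end{proof}

\begin{corollary}
Over any class containing the finite linear persistent models, $\Sigma_n$ and $\Pi_n$ are incomparable in expressive power for every $n\geq1$. In particular, the alternation hierarchy is strict over expanding models and over persistent models.
\end{corollary}

\begin{proof}
If $\sigma$ is alternating, has length $n$ and ends in $\di$, then $\alpha_\sigma\in\Sigma_n$, while no $\Pi_n$-formula contains $\sigma$. The other direction is symmetric. Both classes are included in $\Sigma_{n+1}\cap\Pi_{n+1}$.
\end{proof}

The proof used nothing about the propositional connectives of $\varphi$ beyond (P). Co-implication, which sends $(a,b)$ to $\zero$ if $a\leq b$ and to $a$ otherwise, also satisfies (P). Since finite chains embed in $[0,1]$, Theorem \ref{main} also holds for the future fragment of the real-valued G\"odel temporal logic of \cite{GTL}, co-implication included.

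The depth of the countermodel in Theorem \ref{main} depends on $\varphi$. If $\varphi$ may not use $\U$ or $\R$, depth two is enough, provided we give up persistence. We repeat the device of \cite{Bisim} in which $S$ sends both worlds of a chain to a lower world. The use of subsequences resembles the rankers of Weis and Immerman \cite{WI}. Put $\beta_0=\top$ and
\[
\beta_j=\begin{cases}\di(p\wedge\nx\beta_{j-1})&\text{if }\sigma_j=\di,\\
\neg\bx(\nx\beta_{j-1}\to p\vee\neg p)&\text{if }\sigma_j=\bx.\end{cases}
\]
Then $\beta_\sigma=\beta_k$ has shape $\sigma$.

\begin{theorem}\label{two}
Let $\sigma$ be a non-empty pattern. Every $\lang_{\di\bx}$-formula equivalent to $\beta_\sigma$ over the class of finite linear expanding models of depth at most two contains $\sigma$.
\end{theorem}

\begin{proof}
Let $\varphi\in\lang_{\di\bx}$ have $r(\varphi)<k$. Put $n=|\varphi|$ and $L=n+1$. Writing $\bar\sigma_j$ for the letter other than $\sigma_j$, let
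\[
a_1\cdots a_{kL+1}=\bar\sigma_1^{\,n}\sigma_1\ \bar\sigma_2^{\,n}\sigma_2\ \cdots\ \bar\sigma_k^{\,n}\sigma_k\ \sigma_k.
\]
The worlds of our model are the triples $(i,t,e)$ with $0\leq i\leq kL+1$, $0\leq t\leq L$ and $e\in\{0,1\}$. Those with first entry $i$ form \emph{segment} $i$, which for $i\geq1$ has \emph{label} $a_i$. The only strict inequalities are $(i,t,0)\prec(i,t,1)$. Set
\[
S(i,t,e)=(i,t+1,e)\quad(t<L),\qquad S(i,L,e)=(\max(i-1,0),0,0),
\]
so that time runs through the segments in decreasing order. For $i\geq1$, let $p$ hold at $(i,n,1)$, and also at $(i,n,0)$ if $a_i=\di$. No variable holds anywhere else.

For $i\geq1$ and either $e$, we have $(i,L,e)\models\beta_j$ iff $\sigma_1\cdots\sigma_j$ is a subsequence of $a_1\cdots a_{i-1}$. This follows by induction on $j$. Indeed, on the orbit of $(i,L,e)$, the variable $p$ holds exactly at the worlds $(i',n,0)$ with $1\leq i'<i$ and $a_{i'}=\di$, and $p\vee\neg p$ fails exactly at those with $a_{i'}=\bx$. The successor of such a world is $(i',L,0)$, and $p\vee\neg p$ never fails at an upper world. Hence $\beta_\sigma$ holds at $(kL+1,L,0)$ and fails at $(kL,L,0)$.

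Now let $\chi\in\lang_\nx$ have at most $n$ nested occurrences of $\nx$. Its truth at $(i,t,e)$, for $i\geq1$, involves only worlds at most $n$ steps ahead, and none of these outside segment $i$ satisfies $p$. So it depends only on $a_i$, $t$ and $e$. Unless $a_i=\bx$ and $e=0$, comparable worlds among those involved agree on $p$, and $\chi$ is evaluated classically on a sequence depending only on $t$. By monotonicity:
\begin{itemize}
\item[$(*)$] If $\chi$ holds somewhere in a labelled segment, it holds at a lower world of every segment labelled $\di$. If it fails somewhere in a labelled segment, it fails at a lower world of every segment labelled $\bx$.
\end{itemize}

For a subformula $\psi$ of $\varphi$, put $z(\psi)=r(\psi)L+|\psi|$. We claim that on the segments $i>z(\psi)$, it agrees with some $\psi^*\in\lang_\nx$ having at most $|\psi|$ nested occurrences of $\nx$. Atoms and propositional connectives are immediate. So is $\nx$, since $z(\nx\theta)>z(\theta)$.

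Let $\psi=O\theta$ with $O\in\{\di,\bx\}$, and put $j=r(\theta)$. There is a segment $i'$ labelled $O$ with $z(\theta)<i'\leq z(\psi)$: take $i'=(j+1)L$ if $O=\sigma_{j+1}$, and $i'=z(\theta)+1$ otherwise. Suppose that $O=\di$. If $\theta$ holds somewhere in the segments $i>z(\theta)$, then by $(*)$ for $\theta^*$ it holds at a lower world of segment $i'$. In that case $\psi$ holds throughout the segments $i>i'$. Otherwise, throughout the segments $i>z(\theta)$, the formula $\psi$ has the truth value it has at $(z(\theta),0,0)$. Either way we can take $\psi^*\in\{\top,\bot\}$. For $O=\bx$, interchange `holds' and `fails'.

Since $z(\varphi)<kL$ and $a_{kL}=a_{kL+1}$, the claim shows that $\varphi$ does not distinguish $(kL+1,L,0)$ from $(kL,L,0)$.
\end{proof}

Theorem \ref{two} does not extend to here-and-there models, over which $\di$ can be eliminated \cite{Bisim}.

\section{Definability over models of bounded depth}

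The \emph{box depth} of a formula is the largest number of nested occurrences of $\bx$ and $\R$ in it. Occurrences of $\U$ are not counted. The undefinability of $\bx$ in \cite{Bisim} says that box depth zero is insufficient over here-and-there models. We show that box depth one is sufficient there, and find the exact bound for linear persistent models of each depth.

For a finite non-empty set $\mathbb P$ of variables, we use the following temporal version of the usual bounded-depth formulas \cite{CZ}:
\[
\varepsilon_0=\bot,\qquad\varepsilon_{j+1}=\di\bx\bigwedge_{p\in\mathbb P}\big(p\vee(p\to\varepsilon_j)\big).
\]
The box depth of $\varepsilon_j$ is $j$. In a chain model with $T=\mathbb N$ and finite $D$, call a value \emph{recurrent} if it is $\zero$, $\one$, or is taken infinitely often by a variable in $\mathbb P$. List the recurrent values as $\zero=v_0<\dots<v_m=\one$, and put $v_j=\one$ for $j>m$. Then $\varepsilon_j$ has the constant value $v_j$. Indeed, $a\vee(a\to v_j)$ is $\one$ for $a\leq v_j$ and $a$ otherwise, and $\di\bx$ computes the limit inferior.

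\begin{theorem}\label{exact}
Over linear persistent models of depth at most $d\geq1$, every formula is equivalent to one of box depth at most $d-1$. This bound is optimal, even over the finite models of this class.
\end{theorem}

\begin{proof}
For $d=1$ the semantics is classical, so assume $d\geq2$.
\smallskip

\noindent{\sc Upper bound.} Let $\mathbb P$ contain the variables of the given formula. By Lemma \ref{unfold}, we may work in a chain model with $T=\mathbb N$ and $|D|\leq d+1$. For $\psi$ with variables in $\mathbb P$, put
\[
\kappa=\varepsilon_{d-1}\to\bx\bigwedge_{p\in\mathbb P}\Big(p\vee\bigvee_{j\leq d-2}(p\leftrightarrow\varepsilon_j)\Big),\qquad
\mu_\psi=\bigwedge_{j\leq d-1}\big(\di(\psi\to\varepsilon_j)\to\varepsilon_j\big).
\]
The value $\kappa(t)$ is the least non-recurrent value taken by a variable in $\mathbb P$ from time $t$ on, or $\one$ if there is none. To see this, note that the conjunct for $p$ has value $\one$ when the value of $p$ is among $v_0,\dots,v_{d-2}$, and has the value of $p$ otherwise. This settles the case $v_{d-1}=\one$. If $v_{d-1}<\one$, then all of $D$ is recurrent and the consequent has value at least $v_{d-1}$, so $\kappa(t)=\one$.

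Let $a=(\bx\psi)(t)$. The $j$-th conjunct of $\mu_\psi$ has value $v_j$ at $t$ if $a\leq v_j$, and $\one$ otherwise. So $\mu_\psi(t)$ is the least recurrent value that is at least $a$. If $a$ is recurrent, then $\mu_\psi(t)=a$. If not, then $a$ is the value of a variable at $t$ or later, so $\kappa(t)\leq a$. Thus $(\kappa\wedge\mu_\psi)(t)\leq(\bx\psi)(t)$, with equality for all large $t$. It follows that
\[
\bx\psi\equiv\psi\U(\kappa\wedge\mu_\psi).
\]
Eliminate $\R$ by \eqref{release}, and apply this equivalence to the boxes of the resulting formula, from the inside out. All remaining boxes lie within copies of $\kappa$ or $\varepsilon_1,\dots,\varepsilon_{d-1}$, which have box depth at most $d-1$.
\smallskip

\noindent{\sc Lower bound.} Put $k=d-1$ and $\mathbb P=\{p\}$. We show that no $\varphi$ of box depth less than $k$ is equivalent to $\varepsilon_k$. Let $H=4^{|\varphi|}+2$ and $M=2H$. Take $D=\{\zero=v_0<v_1<\dots<v_k<\one\}$ and $T=\mathbb N$. Set
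\[
p(t)=v_j\quad\text{if }t\equiv HM^{j-1}\pmod{M^j}\qquad(1\leq j\leq k),
\]
and $p(t)=\one$ at all other times. These residue classes are disjoint. Other variables have value $\zero$. Then $\varepsilon_k$ has the constant value $v_k$.

For $j<k$, let $\pi_j\colon D\to D$ send $v_{j+1},\dots,v_k$ to $\one$ and fix the rest. It commutes with the propositional connectives. The sequence $\pi_j(p(t))$ has period $M^j$, and differs from $p(t)$ only at multiples of $HM^j$.

Call a formula \emph{$(j,m)$-local} if it agrees in this model with a propositional combination of $\varepsilon_0,\dots,\varepsilon_j$ and the $\nx^ip$ with $i\leq mM^j$. We claim that every subformula $\chi$ of $\varphi$ of box depth at most $j<k$ is $(j,4^{|\chi|})$-local. Atoms, propositional connectives and $\nx$ are immediate. In the remaining cases put $m=4^{|\chi|-1}$.

Let $\chi=\theta\U\psi$, where $\theta,\psi$ are $(j,m)$-local. Call $t$ \emph{clean} if $[t,t+mM^j]$ contains no multiple of $HM^j$. The sequence $\pi_j(\psi(t))$ has period $M^j$, bounds $\psi(t)$ from above, and equals it at clean times. Hence $\psi$ attains its overall maximum in any $M^j$ consecutive clean times. As $H\geq m+2$, every interval $[t,t+(m+2)M^j]$ contains such a run. So whenever $\chi$ holds, its least witness is at most $(m+2)M^j$. Thus $\chi$ is $(j,2m+2)$-local, and $2m+2\leq4m$.

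Let $\chi=\theta\R\psi$, so that $j\geq1$ and $\theta,\psi$ are $(j-1,m)$-local. By \eqref{release} and the preceding argument, it suffices to show that the constant value $\min\psi$ of $\bx\psi$ is among $v_0,\dots,v_j,\one$. Suppose that $\psi(t)=v_i$ with $j<i\leq k$. By (P), $p(s)=v_i$ for some $s$ in the window $[t,t+mM^{j-1}]$. This $s$ is the only multiple of $HM^{j-1}$ in the window. Choose $s'>s$ with $p(s')=v_j$. Translating the window by $s'-s$, a multiple of $HM^{j-1}$, replaces $v_i$ by $v_j$ and changes no other entry. By (P), $\psi(t+s'-s)=v_j<v_i$. So $v_i\neq\min\psi$, and the claim follows.

In particular, $\varphi$ is $(k-1,H-2)$-local. The value $v_k$ first occurs at time $HM^{k-1}$, so $\varphi(0)\neq v_k$ by (P). Reducing time modulo $M^k$ gives a finite countermodel of depth $d$.
\end{proof}

A linear bound survives without linearity or persistence. The proof guesses which boxes eventually become true, an idea taken from classical normalization \cite{ERS}. Here the guess may change along $\peq$, but the depth limits how often.

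\begin{theorem}\label{general}
Over all models of depth at most $d$, every formula is equivalent to one of box depth at most $2d$.
\end{theorem}

\begin{proof}
By \eqref{release}, assume that $\varphi$ has no $\R$. Let $\Theta$ be the set of its subformulas of the form $\bx\psi$, and put $\lambda(w)=\{\theta\in\Theta:w\models\di\theta\}$. Then $\lambda$ is monotone and $\lambda(S(w))=\lambda(w)$. Call $v$ \emph{reachable} from $w$ if $v\seq S^n(w)$ for some $n$. The worlds reachable from $w$ are closed upwards and under $S$. Formulas that agree on this set may therefore be substituted for each other there.

The \emph{height} of $w$ is the greatest number of terms in a sequence starting at $w$, with each term reachable from the previous one, along which $\lambda$ strictly increases. Applying suitable powers of $S$ to the terms gives a $\peq$-chain with the same values of $\lambda$. Hence heights are at most $d$.

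For each subformula $\chi$ of $\varphi$ and each $n$, we construct $\chi^n$ of box depth at most $2n$ that implies $\chi$ everywhere and agrees with $\chi$ at worlds of height at most $n$. Then $\varphi^d$ is as required. Start with $\chi^0=\bot$.

Given the formulas for $n$ and a set $\Lambda\subseteq\Theta$, let $G_\Lambda(\theta)$ be $\top$ for $\theta\in\Lambda$ and $\theta^n$ for $\theta\in\Theta\setminus\Lambda$. Obtain $\psi_\Lambda$ from $\psi$ by replacing each outermost occurrence of a member $\theta$ of $\Theta$ by $G_\Lambda(\theta)$. Put
\[
\eta_\Lambda=\bx\bigwedge_{\bx\psi\in\Theta}\big(\bx(\psi_\Lambda)\leftrightarrow G_\Lambda(\bx\psi)\big),
\]
which has box depth at most $2n+2$. We have:
\begin{itemize}
\item[$(**)$] $w\models\eta_\Lambda$ iff every $\theta\in\Theta$ agrees with $G_\Lambda(\theta)$ at all worlds reachable from $w$.
\end{itemize}
From right to left this is substitution of equivalents. From left to right it follows in the same way, by induction on $|\theta|$.

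Let $\chi\mapsto\chi^\Lambda$ commute with all connectives except $\bx$, and define
\[
(\bx\psi)^\Lambda=\psi^\Lambda\U\big(\eta_\Lambda\wedge G_\Lambda(\bx\psi)\big),\qquad
\chi^{n+1}=\bigvee_{\Lambda\subseteq\Theta}(\di\eta_\Lambda\wedge\chi^\Lambda).
\]
The box depth is at most $2n+2$. If $w\models\di\eta_\Lambda$, the same holds at every world reachable from $w$. At these worlds $\bx\psi$ agrees with $\psi\U(\eta_\Lambda\wedge\bx\psi)$. By $(**)$ and induction, $\chi$ agrees with $\chi^\Lambda$ there. Thus $\chi^{n+1}$ implies $\chi$, and agrees with it wherever some $\di\eta_\Lambda$ holds.

Finally, let $w$ have height at most $n+1$, and put $\Lambda=\lambda(w)$. Choose $t$ such that $S^t(w)$ satisfies all of $\Lambda$, and let $v$ be reachable from $S^t(w)$. Then $v$ satisfies all of $\Lambda$. If $v$ satisfies some $\theta\in\Theta\setminus\Lambda$, then $\lambda(v)\supsetneq\lambda(w)$, so $v$ has height at most $n$ and $v\models\theta^n$. Since $\theta^n$ always implies $\theta$, $(**)$ gives $S^t(w)\models\eta_\Lambda$.
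\end{proof}

Consequently, over a class of depth at most $d$, no $\lang$-formula requires a pattern with more than $2d$ letters $\bx$. So Theorem \ref{main} needs unbounded depth, and Theorem \ref{two} needs the exclusion of $\U$.

\section{Conclusions}

The undefinability results of \cite{Bisim} are the first level of an infinite hierarchy. Over finite linear persistent models, excluding any one nesting pattern loses expressive power, so no normal form with boundedly many alternations exists. In bounded depth, Theorems \ref{exact} and \ref{general} place the required box depth between $d-1$ and $2d$.

\begin{question}
What is the least box depth that suffices for all formulas over expanding models of depth at most $d$?
\end{question}

Our lower bounds concern particular formulas, and do not locate an arbitrary formula in the hierarchy.

\begin{question}
Given $\varphi$ and $n$, is it decidable whether $\varphi$ is equivalent to a $\Sigma_n$-formula over linear persistent models?
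\end{question}

\end{document}
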